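# The Price of Pairwise Conservative Covariances for Gaussian Maxima and Prepivoted Randomization Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian prepivoting yields valid randomization tests of Neyman's weak null when the covariance estimator is conservative in the Loewner order. Cohen and Fogarty conjectured a Gaussian comparison under which, for a maximum, it would be enough to overestimate the variance of each coordinate and of each pairwise difference. Fogarty recently gave a bivariate counterexample near the median, which leaves open what happens at conventional significance levels. We determine where the comparison holds and how badly it can fail. For centered vectors in dimension $d\ge3$, it holds for all such pairs at level $\alpha<1/2$ if and only if $d\le 2+z_\alpha^2$, where $z_\alpha$ is the upper normal quantile. At $\alpha=0.05$ this means $d\le4$. For centered vectors and $\alpha\le0.05$, the worst-case tail probability is $1-\exp\{-\Theta(\alpha L)\}$ with $L=1+\log\{1+\log d/\log(1/\alpha)\}$ and universal constants. We also obtain matching bounds for unequal thresholds, and characterize the covariance differences that preserve the comparison at all thresholds. The results show how far the covariance condition in Gaussian prepivoting can be relaxed for the one-sided maximum $t$-statistic in completely randomized experiments.

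## 1 Introduction

In finite population causal inference, the covariance of the difference in means depends on unobserved treatment effects and can generally only be bounded. Cohen and Fogarty (2022) showed that an upper bound in the Loewner order suffices for a large class of symmetric test statistics. Their method, Gaussian prepivoting, turns such a bound into a randomization test that is exact under Fisher's sharp null and asymptotically conservative under Neyman's weak null.

A Loewner bound controls the variance of every linear combination of the coordinates, and for a maximum one might hope to need less. While discussing one-sided tests, Cohen and Fogarty proposed the following comparison. Let $X$ and $Y$ be Gaussian vectors with a common mean, and suppose that every coordinate and every difference of two coordinates has variance at least as large under $Y$ as under $X$. Then, above the median of $\max_iY_i$, the tail of $\max_iX_i$ should lie below that of $\max_iY_i$.

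Several known results come close to this statement. With equal marginal variances it follows from the inequality of Slepian (1962). The Sudakov–Fernique inequality orders the expected maxima, and Vitale (2000) showed that the conjecture's hypotheses order the integrated tails. Chernozhukov et al. (2015) give additive bounds when the two covariance matrices are close.

The closest work is Fogarty (2026). He proved the comparison under the Loewner order, for all closed convex sets of probability at least $1/2$. He also disproved the original conjecture with a centered bivariate example whose tails cross at about the 60th percentile. That example does not show whether the comparison holds at the 95th percentile, or whether it holds up to a constant factor.

We answer both questions. For centered vectors with $d\ge3$, the median must be replaced by the $\Phi(\sqrt{d-2})$ quantile, and no smaller quantile will do. At a fixed level $\alpha\le0.05$, the worst-case tail probability tends to one with $d$, and its complement is $(\log d)^{-\Theta(\alpha)}$. Both failures occur even when $Y$ has unit variances, so studentization does not prevent them. The matching upper bound rests on a dimension-free extension of Slepian's inequality to unequal variances.

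In §2 we fix notation and recall the results we use. Section 3 states the comparison theorems, and §4 applies them to prepivoting. Section 5 gives the extremal examples and sketches the upper bound. Section 6 concludes. Complete proofs are in the appendix.

## 2 Notation and Review

### 2.1 Pairwise dominance

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Write $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$, and let $\mathbf 1$ be the vector of ones. Throughout, $X$ and $Y$ are centered Gaussian vectors in $\mathbb R^d$ with possibly singular covariances $\Sigma^X$ and $\Sigma^Y$, and $\Delta=\Sigma^Y-\Sigma^X$.

We say that $\Sigma^Y$ *pairwise dominates* $\Sigma^X$, written $\Sigma^X\sqsubseteq\Sigma^Y$, if
$$\Delta_{ii}\ge0\quad\text{and}\quad\Delta_{ij}\le(\Delta_{ii}+\Delta_{jj})/2\qquad\text{for all }i,j.\tag{1}$$
Equivalently, $\mathbb EX_i^2\le\mathbb EY_i^2$ and $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$. We call the $\Delta_{ii}$ the *variance gaps*.

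For $U\sim\mathcal N(0,\Sigma)$ and $b\in(0,\infty)^d$, define
$$Q(\Sigma,b)=\mathbb P(U_i\ge b_i\text{ for some }i).$$
A common mean $\mu$ and a cutoff $c$ correspond to $b_i=c-\mu_i$. These thresholds are positive whenever the tail probability is below $1/2$. The conjecture thus asserts that (1) and $Q(\Sigma^Y,b)<1/2$ imply $Q(\Sigma^X,b)\le Q(\Sigma^Y,b)$. The centered case is $b=c\mathbf 1$.

Since $\mathbb P(U_i=b_i)=0$, the function $Q$ is jointly continuous. If $\Sigma\neq0$, then $Q(\Sigma,sb)$ is strictly decreasing in $s>0$.

### 2.2 A source of pairwise bounds

Pairwise dominance arises when each two-arm comparison is given its sharp variance bound (Aronow et al., 2014). Consider a completely randomized experiment with a scalar outcome, arms $0,\dots,d$, and allocation fractions $p_0,\dots,p_d$. Let $S$ be the covariance matrix of the potential outcomes. The $\sqrt N$-scaled difference in means between arms $i\ne j$ has variance
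$$S_{ii}/p_i+S_{jj}/p_j-S_{ii}-S_{jj}+2S_{ij}.$$

Sorting the potential outcomes of all arms in the same order maximizes every $S_{ij}$ at once. The resulting covariance of the $d$ contrasts against arm $0$ therefore pairwise dominates the true one.

It need not dominate in the Loewner order. If arms $2,\dots,d$ have constant outcomes, the difference of the two covariances is a nonnegative multiple of
$$\Delta^*=(e_1\mathbf 1^T+\mathbf 1e_1^T)/2,\tag{2}$$
which is indefinite for $d\ge2$.

### 2.3 Gaussian inequalities

We use four known results. Here $\gamma$ is a nondegenerate centered Gaussian measure.

- **Slepian (1962).** If $\Sigma$ and $\Sigma'$ have the same diagonal and $\Sigma_{ij}\ge\Sigma'_{ij}$ for all $i,j$, then $Q(\Sigma,b)\le Q(\Sigma',b)$.
- **Ehrhard (1983).** If $C\subsetneq\mathbb R^d$ is closed and convex with nonempty interior, then $x\mapsto\Phi^{-1}\{\gamma(C+x)\}$ is concave. In particular, $\gamma(C+x)$ is log-concave in $x$.
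- **Royen (2014).** If $C$ and $C'$ are closed, convex and symmetric about the origin, then $\gamma(C\cap C')\ge\gamma(C)\gamma(C')$.
- **Fogarty (2026, Corollary 2.2).** If $\Delta\succeq0$, $C$ is closed and convex, and $\mathbb P(Y\in C)\ge1/2$, then $\mathbb P(X\in C)\ge\mathbb P(Y\in C)$.

The normal hazard $\varphi/\bar\Phi$ is increasing, and
$$x\le\varphi(x)/\bar\Phi(x)\le x+1/x\quad(x>0),\qquad\bar\Phi\big(\sqrt{x^2+t}\big)\le e^{-t/2}\bar\Phi(x)\quad(x,t\ge0).\tag{3}$$

## 3 Gaussian comparison under pairwise dominance

### 3.1 The exact range of validity

Set
$$\lambda_2=\max_{x>0}\frac{x\varphi(x)}{\Phi(x)}\approx0.2945,\qquad\lambda_d=d-2\quad(d\ge3).$$

**Theorem 1.** *Let $d\ge2$.*

*(a) Suppose that $\Sigma^X\sqsubseteq\Sigma^Y$ and $c>0$. If $c^2\ge\lambda_d\max_i\Sigma^Y_{ii}$, then*
$$Q(\Sigma^X,c\mathbf 1)\le Q(\Sigma^Y,c\mathbf 1).$$
*In particular, this inequality holds whenever $Q(\Sigma^Y,c\mathbf 1)\le\bar\Phi(\sqrt{\lambda_d})$.*

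*(b) For every $\alpha$ with $\bar\Phi(\sqrt{\lambda_d})<\alpha<1/2$, there are positive definite $\Sigma^X\sqsubseteq\Sigma^Y$ and $c>0$ such that*
$$Q(\Sigma^X,c\mathbf 1)>Q(\Sigma^Y,c\mathbf 1)=\alpha.$$
*For $d\ge3$, $\Sigma^Y$ can be taken to be a correlation matrix.*

The largest level at which the centered comparison always holds is therefore as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\bar\Phi(\sqrt{\lambda_d})$ | 0.294 | 0.159 | 0.079 | 0.042 | 0.023 | 0.013 | 0.007 |

No centered bivariate counterexample exists at conventional levels. At $\alpha=0.05$, the first centered counterexample has dimension five. In the setting of §2.2, the sorted potential outcomes give a conservative Gaussian 5% critical value for the largest unstudentized contrast whenever there are at most five arms.

### 3.2 The size of the failure

For $\kappa\ge1$, define the worst-case tail probability in dimension $d$ by
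$$\mathcal S(\alpha,d,\kappa)=\sup\Big\{Q(\Sigma^X,b):\ \Sigma^X\sqsubseteq\Sigma^Y,\ \ Q(\Sigma^Y,b)\le\alpha,\ \ \max_ib_i\le\kappa\min_ib_i\Big\}.$$
The centered case is $\kappa=1$. Let
$$L(\alpha,d,\kappa)=\min\left\{d,\ 1+\log\kappa+\log\left(1+\frac{\log d}{\log(1/\alpha)}\right)\right\}.$$

**Theorem 2.** *There are universal constants $C_1,C_2>0$ such that, for all $0<\alpha\le0.05$, $d\ge1$ and $\kappa\ge1$,*
$$1-e^{-C_1\alpha L(\alpha,d,\kappa)}\ \le\ \mathcal S(\alpha,d,\kappa)\ \le\ 1-e^{-C_2\alpha L(\alpha,d,\kappa)}.\tag{4}$$
*For $\kappa=1$, the lower bound still holds when $\Sigma^Y$ is required to be a correlation matrix. An explicit upper bound is*
$$\mathcal S(\alpha,d,\kappa)\le\alpha\left\{10+2\log_3\frac{2\kappa\log(d/\alpha)}{z_{2\alpha}^2}\right\}.\tag{5}$$

As long as $\alpha L\le1$, the worst-case tail probability is of order $\alpha L$. With unrestricted means, the Bonferroni factor $d$ is sharp up to a constant. In the centered case the factor grows only like $\log\log d$, and it stays bounded when $d$ is at most a fixed power of $1/\alpha$.

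Nevertheless, $\mathcal S(\alpha,d,1)\to1$ as $d\to\infty$ for every fixed $\alpha>0$. No dimension-free adjustment of the level can repair the conjecture.

### 3.3 The covariance differences that are always conservative

**Theorem 3.** *Fix $\alpha\in(0,1/2)$ and a symmetric matrix $\Delta$. The following are equivalent.*

*(i) $Q(\Sigma^X,b)\le Q(\Sigma^Y,b)$ for all covariances with $\Sigma^Y-\Sigma^X=\Delta$ and all $b$ with $Q(\Sigma^Y,b)\le\alpha$.*

*(ii) $\Delta_{ii}\ge0$ and $\Delta_{ij}\le(\Delta_{ii}\Delta_{jj})^{1/2}$ for all $i,j$.*

The arithmetic mean in (1) must therefore be replaced by the geometric mean. Sufficiency follows quickly by combining the inequalities of Slepian and Fogarty. Necessity shows that this combination is the best possible result whose covariance hypothesis involves only $\Delta$.

## 4 Consequences for Gaussian prepivoting

Consider a completely randomized experiment with $N$ units, of which $n_1$ are treated and $n_0$ are controls. The potential outcomes $\mathbf y_i(0),\mathbf y_i(1)\in\mathbb R^d$ are fixed, and $d$ does not change with $N$. Let $\mathbf Z$ be the assignment and $\mathbf W$ an independent copy. Write $\hat\tau(\mathbf y(\mathbf Z),\mathbf w)$ for the difference in means of the observed outcomes under labels $\mathbf w$. The weak null $H_N$ states that the average treatment effect is zero.

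**Assumption 1.** The fraction $n_1/N$ tends to $p\in(0,1)$. The means and covariances of the potential outcomes converge, and their central fourth moments are bounded.

Let $\Sigma_1,\Sigma_0,\Sigma_\tau$ be the limiting covariances of the two potential outcomes and of their difference. Put
$$V=\frac{\Sigma_1}{p}+\frac{\Sigma_0}{1-p}-\Sigma_\tau,\qquad\tilde V=\frac{\Sigma_1}{1-p}+\frac{\Sigma_0}{p}.$$
Under Assumption 1 and $H_N$, the following limits hold (Li and Ding, 2017; Wu and Ding, 2021; Cohen and Fogarty, 2022).

- $\sqrt N\hat\tau(\mathbf y(\mathbf Z),\mathbf Z)$ converges in distribution to $\mathcal N(0,V)$.
- Given $\mathbf Z$, the law of $\sqrt N\hat\tau(\mathbf y(\mathbf Z),\mathbf W)$ converges weakly in probability to $\mathcal N(0,\tilde V)$.
- Under labels $\mathbf W$, both within-arm sample covariances $\hat\Sigma_1,\hat\Sigma_0$ converge in probability to $p\Sigma_1+(1-p)\Sigma_0$.

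For a positive semidefinite estimator $\hat V$ with correlation matrix $\hat R$, the one-sided maximum $t$-statistic and its prepivoted version are
$$T=\max_j\sqrt N\hat\tau_j/\hat V_{jj}^{1/2},\qquad G=F_{\hat R}(T).$$
Here $F_R$ is the distribution function of the largest coordinate of $\mathcal N(0,R)$, and we set $G=0$ if some $\hat V_{jj}=0$. The test rejects when at most a fraction $\alpha$ of assignments $\mathbf w$ satisfy $G(\mathbf y(\mathbf Z),\mathbf w)\ge G(\mathbf y(\mathbf Z),\mathbf Z)$. It is valid in finite samples under the sharp null for any $\hat V$.

We replace the Loewner requirement in Condition 4 of Cohen and Fogarty (2022) by its pairwise version.

**Condition 1.** In probability, $\hat V(\mathbf y(\mathbf Z),\mathbf Z)\to\bar V$ and $\hat V(\mathbf y(\mathbf Z),\mathbf W)\to\tilde V$, where $\bar V$ and $\tilde V$ are positive definite. With $D=\operatorname{diag}(\bar V_{jj}^{-1/2})$, we have $DVD\sqsubseteq D\bar VD$.

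**Corollary 1.** *Let $d\ge3$ and $0<\alpha<1/2$. Consider the supremum of the limiting rejection probability over all population sequences and estimators satisfying $H_N$, Assumption 1 and Condition 1.*

*(a) This supremum is at most $\alpha$ if and only if $d\le2+z_\alpha^2$.*

*(b) For $\alpha\le0.05$, it lies between the bounds in (4) with $\kappa=1$.*

**Remark 1.** The negative statements concern what Condition 1 alone can guarantee, and their proof uses an estimator built for that purpose. Neyman's estimator $N(\hat\Sigma_1/n_1+\hat\Sigma_0/n_0)$ is conservative in the Loewner order and remains valid by Fogarty (2026).

## 5 Extremal examples and the role of the variance gaps

### 5.1 Examples attaining the lower bound

A single Gaussian factor that enters $Y$ at many scales can be replaced, after a slight shrinkage, by factors that are independent across distant scales. To make this precise, fix $\alpha\le0.05$ and an integer $K\ge1$, and set
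$$z=z_{\alpha/3},\qquad m=\lceil z^2\rceil,\qquad\omega=(1+1/m)^{-1/2},\qquad s_\ell=4^{\ell-K}/2\quad(1\le\ell\le K).$$
Let $\xi$, the $\xi_\ell$ and the $\eta_{\ell j}$ be independent standard normals. Define the moving averages
$$\zeta_\ell=(\xi_\ell+\dots+\xi_{\ell+m-1})/\sqrt m.$$

**Example 1 (Unequal thresholds).** For $1\le\ell\le K$, take
$$Y_\ell=s_\ell\xi,\qquad X_\ell=\omega s_\ell\zeta_\ell,\qquad b_\ell=zs_\ell.$$
All coordinates of $Y$ exceed their thresholds on the same event $\{\xi\ge z\}$. For $X$, exceedances at scales at least $m$ apart are independent.

**Example 2 (One threshold and unit variances).** Put
$$c=4^{K+1}z,\qquad t_\ell=\frac{c-zs_\ell}{\sqrt{1-s_\ell^2}},\qquad d_\ell=\lceil1/\bar\Phi(t_\ell)\rceil.$$
Let $b=c\mathbf 1$. For $1\le\ell\le K$ and $1\le j\le d_\ell$, take
$$Y_{\ell j}=s_\ell\xi+\sqrt{1-s_\ell^2}\,\eta_{\ell j},\qquad X_{\ell j}=\omega s_\ell\zeta_\ell+\sqrt{1-s_\ell^2}\,\eta_{\ell j}.$$
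The maximum of $\eta_{\ell j}$ over $j$ concentrates near $t_\ell$. It acts as a deterministic shift and reproduces the thresholds of Example 1. The dimension needed is doubly exponential in $K$, which is the source of $\log\log d$.

**Proposition 1.** *In both examples, $\Sigma^X\sqsubseteq\Sigma^Y$,*
$$Q(\Sigma^Y,b)\le\alpha,\qquad\text{and}\qquad Q(\Sigma^X,b)\ge1-e^{-K\alpha/612}.$$
*The dimension of Example 2 is at most $\exp\{128\cdot16^K\log(1/\alpha)\}$.*

**Remark 2.** In Example 2 every entry of $\Delta$ is nonnegative, so pairwise sums also have larger variance under $Y$. Moreover, $\mathbb P(\max|Y_{\ell j}|\ge c)\le2\alpha$. The same failure therefore occurs for the maximum absolute value, even when all sums and differences of two coordinates are bounded conservatively.

### 5.2 A proof sketch for the upper bound in Theorem 2

In these examples the variance gaps span many orders of magnitude. The next result shows that a large loss requires such a spread.

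**Proposition 2.** *Suppose that $\Sigma^X\sqsubseteq\Sigma^Y$ and $a^2\le\Delta_{ii}\le A^2$ for all $i$, where $0\le a\le A$ and $A>0$. Let $b\in(0,\infty)^d$ and $M=\max_i(X_i-b_i)$.*

*(a) $\{2\Phi(1)-1\}\,\mathbb P(M\ge A)\le Q(\Sigma^Y,b)$.*

*(b) Suppose also that $a>0$, that $\Sigma^X$ is positive definite, and that $\max_i\Sigma^X_{ii}\le\sigma^2$. For every $z>0$,*
$$\frac{a+A}{2a}\,Q(\Sigma^Y,b)\le\bar\Phi(z)\quad\Longrightarrow\quad Q(\Sigma^X,b)\le\bar\Phi(z)\exp\left(-\frac{z^2a^2}{2\sigma^2}\right).$$

To prove the upper bound, we group the coordinates so that $\sqrt{\Delta_{ii}}$ varies by a factor of at most three within each group. By part (b), each group contributes at most $2\alpha$, and the groups with large gaps contribute a rapidly convergent series. Part (a) and an anticoncentration bound handle all the very small gaps together. The number of remaining groups is of order at most $L$. Royen's inequality then turns the sum of these contributions into the exponential form (4).

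## 6 Discussion

### 6.1 An open question: the leading constant

Theorems 1 and 3 are exact, whereas Theorem 2 determines $-\log(1-\mathcal S)$ only up to universal constants. We do not know whether $-\log\{1-\mathcal S(\alpha,d,1)\}/\log\log d$ converges for fixed $\alpha$. The constants in (5) have not been optimized.

### 6.2 Summary

For centered Gaussian maxima with $d\ge3$, conservative variances for coordinates and pairwise differences guarantee a conservative test at level $\alpha<1/2$ exactly when $d\le2+z_\alpha^2$. In higher dimensions the guarantee is lost. The worst-case Type I error grows slowly with $d$, but it tends to one. The same conclusions hold asymptotically for the prepivoted one-sided maximum $t$-test under Condition 1.

# Appendix

## A Useful lemmas

The first lemma uses the soft-maximum interpolation of Chatterjee (2005), which Cohen and Fogarty suggested as an approach to their conjecture.

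**Lemma A.** *Let $\Sigma^X\sqsubseteq\Sigma^Y$ be positive definite, let $b\in\mathbb R^d$, and let $U(t)\sim\mathcal N(0,\Sigma^X+t\Delta)$ for $t\in[0,1]$. Let $M_t=\max_i\{U_i(t)-b_i\}$, attained at the almost surely unique index $I_t$. Suppose that $h(t,x)$, $\partial_th$, $\partial_xh$ and $\partial_x^2h$ are bounded and continuous, with $\partial_xh\ge0$. Then*
$$\mathbb Eh(1,M_1)-\mathbb Eh(0,M_0)\ge\int_0^1\mathbb E\left\{\partial_th(t,M_t)+\tfrac12\Delta_{I_tI_t}\,\partial_x^2h(t,M_t)\right\}dt.$$

*Proof.* Let $m_\beta(u)=\beta^{-1}\log\sum_ie^{\beta(u_i-b_i)}$ and $\pi_i=\partial_im_\beta$. The $\pi_i$ are nonnegative and sum to one. For $f(t,u)=h\{t,m_\beta(u)\}$, Gaussian interpolation gives
$$\frac d{dt}\mathbb Ef\{t,U(t)\}=\mathbb E\Big(\partial_tf+\tfrac12\sum_{i,j}\Delta_{ij}\partial_{ij}f\Big).$$
Direct differentiation gives
$$\sum_{i,j}\Delta_{ij}\partial_{ij}f=\partial_x^2h\sum_{i,j}\Delta_{ij}\pi_i\pi_j+\frac\beta2\,\partial_xh\sum_{i,j}\pi_i\pi_j(\Delta_{ii}+\Delta_{jj}-2\Delta_{ij}).$$
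The last term is nonnegative by (1). Drop it, integrate over $t$, and let $\beta\to\infty$. Almost surely $m_\beta\to M_t$ and $\pi\to e_{I_t}$, so bounded convergence completes the proof. ∎

**Lemma B.** *Let $n\ge2$, let $\gamma_n$ be standard Gaussian measure on $\mathbb R^n$, and let $C$ be a translate of a closed convex cone. Then $x\mapsto x^{-(n-1)}\gamma_n(xC)$ is nonincreasing on $(0,\infty)$.*

*Proof.* A change of variables gives
$$x\frac d{dx}\gamma_n(xC)=\int_{xC}(n-\|y\|^2)\,d\gamma_n(y).$$
Since $xC$ is also a translated cone, it suffices to show that $\int_C(\|y\|^2-1)\,d\gamma_n\ge0$ for every such $C$.

Use polar coordinates $y=v+r\theta$ about the apex $v$. Each direction $\theta$ of the cone contributes the whole ray $r>0$. With $a=\langle v,\theta\rangle$, we have $\|y\|^2=(r+a)^2+\|v\|^2-a^2$, and $\|v\|^2-a^2\ge0$. The integral along this ray is therefore at least a positive multiple of
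$$\int_0^\infty\{(r+a)^2-1\}\varphi(r+a)r^{n-1}dr=\int_0^\infty\varphi''(r+a)r^{n-1}dr.$$
Integrating by parts, this equals $\varphi(a)$ for $n=2$, and $(n-1)(n-2)\int_0^\infty\varphi(r+a)r^{n-3}dr$ for $n\ge3$. Both are positive. ∎

**Lemma C.** *Let $U\sim\mathcal N(0,\Sigma)$ be nondegenerate in dimension $d\ge2$. Let $p_i(x)$ be the density of $\max_jU_j$ on the event that $i$ attains the maximum. Then $p_i'(x)\le0$ for $x\ge(\lambda_d\Sigma_{ii})^{1/2}$.*

*Proof.* Write $\sigma_i^2=\Sigma_{ii}$ and $\beta_j=\Sigma_{ij}/\Sigma_{ii}$. The residuals $U_j-\beta_jU_i$, $j\ne i$, are nondegenerate and independent of $U_i$. Hence
$$p_i(x)=\sigma_i^{-1}\varphi(x/\sigma_i)J(x),\qquad J(x)=\mathbb P\{U_j-\beta_jU_i\le x(1-\beta_j)\text{ for all }j\ne i\}.$$

For $d\ge3$, whitening the residuals gives $J(x)=\gamma_{d-1}(xC)$ for $x>0$, where $C$ is an invertible linear image of a translated orthant. Lemma B yields $xJ'(x)/J(x)\le d-2$. For $d=2$, we have $J(x)=\Phi(\theta x)$ for some real $\theta$, so $xJ'(x)/J(x)\le\lambda_2$. In both cases
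$$xp_i'(x)/p_i(x)\le\lambda_d-x^2/\sigma_i^2.\qquad∎$$

The next lemma is a multiplicative form of the conditioning argument used for anticoncentration by Chernozhukov et al. (2015).

**Lemma D.** *Let $U$ be a nondegenerate centered Gaussian vector with unit variances. Let $M=\max_i(U_i-t_i)$, where $t_i\le u$ for all $i$. For $x\ge0$,*
$$\mathbb P(M\ge x)\ge\frac{\bar\Phi(u+x)}{\bar\Phi(u)}\,\mathbb P(M\ge0).$$

*Proof.* Fix $i$ and condition on the residuals $U_j-\rho_{ij}U_i$, where $\rho_{ij}<1$ is the correlation. The event that $i$ attains the maximum has the form $\{U_i\ge\theta\}$, with $\theta$ determined by the residuals. Its intersection with $\{M\ge x\}$ has conditional probability
$$\min\{\bar\Phi(\theta),\bar\Phi(t_i+x)\}\ge\frac{\bar\Phi(t_i+x)}{\bar\Phi(t_i)}\min\{\bar\Phi(\theta),\bar\Phi(t_i)\}.$$
The ratio is at least $\bar\Phi(u+x)/\bar\Phi(u)$ because the normal hazard is increasing. Take expectations and sum over $i$. ∎

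## B Proofs of the main results

### B.1 Proof of Theorem 1

*Part (a).* By continuity of $Q$, we may assume that $c^2>\lambda_d\max_i\Sigma^Y_{ii}$. After adding a small multiple of the identity to both matrices, we may also assume that they are positive definite.

Let $h$ be smooth and nondecreasing, equal to $0$ below $c$ and to $1$ above $c+\varepsilon$. Let $p_{t,i}$ be the densities of Lemma C for $\Sigma^X+t\Delta$. The diagonal of this matrix is bounded by that of $\Sigma^Y$, so $p_{t,i}'\le0$ on $[c,\infty)$. In Lemma A with $b=0$,
$$\mathbb E\{\Delta_{I_tI_t}h''(M_t)\}=\sum_i\Delta_{ii}\int h''p_{t,i}=-\sum_i\Delta_{ii}\int h'p_{t,i}'\ge0.$$
Thus $\mathbb Eh(M_0)\le\mathbb Eh(M_1)$, and letting $\varepsilon\downarrow0$ proves the inequality. The final assertion follows from $Q(\Sigma^Y,c\mathbf 1)\ge\max_i\mathbb P(Y_i\ge c)$.

*Part (b).* It suffices to find a positive definite $\Sigma^Y$ and $c>0$ such that $Q(\Sigma^Y,c\mathbf 1)=\alpha$ and $p_1'(c)>0$, with $p_1$ as in Lemma C. To see this, let $F(b)=\mathbb P(Y_i\le b_i\text{ for all }i)$, so that $p_1(x)=\partial_1F(x\mathbf 1)$. The matrix $\Delta^*$ in (2) satisfies (1). The heat equation for Gaussian distribution functions gives
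$$\frac d{dt}Q(\Sigma^Y-t\Delta^*,c\mathbf 1)\Big|_{t=0}=\frac12\sum_{i,j}\Delta^*_{ij}\partial_{ij}F(c\mathbf 1)=\frac12\sum_j\partial_{1j}F(c\mathbf 1)=\frac12p_1'(c).$$
We may then take $\Sigma^X=\Sigma^Y-t\Delta^*$ for small $t>0$.

Suppose that $d\ge3$, and choose $z_\alpha<x_1<x_2<\sqrt{d-2}$. Let $v_2,\dots,v_d$ be unit vectors forming a regular simplex centered at the origin of $\mathbb R^{d-2}$. For $d=3$ these are $\pm1$. Let $g\in\mathbb R^{d-2}$ and $\xi,\eta_2,\dots,\eta_d$ be independent standard Gaussians. Set $Y_1=\xi$ and
$$Y_j=\xi\cos\theta+R_j\sin\theta,\qquad R_j=\sqrt{1-\varepsilon}\,\langle v_j,g\rangle+\sqrt\varepsilon\,\eta_j\qquad(j\ge2).$$
For small $\theta,\varepsilon>0$, the matrix $\Sigma^Y$ is a positive definite correlation matrix, and
$$p_1(x)=\varphi(x)\,\mathbb P\{R_j\le x\tan(\theta/2)\text{ for all }j\ge2\}.$$

At $\varepsilon=0$, this probability is the Gaussian measure of a fixed bounded simplex dilated by $x\tan(\theta/2)$. Consequently, as $\theta\downarrow0$,
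$$\frac{p_1(x_2)}{p_1(x_1)}\to\frac{x_2^{d-2}\varphi(x_2)}{x_1^{d-2}\varphi(x_1)}>1,\qquad Q(\Sigma^Y,x_1\mathbf 1)\to\bar\Phi(x_1)<\alpha.$$
Choose $\theta>0$, and then $\varepsilon>0$, small enough that $p_1(x_2)>p_1(x_1)$ and $Q(\Sigma^Y,x_1\mathbf 1)<\alpha$. The solution $c$ of $Q(\Sigma^Y,c\mathbf 1)=\alpha$ lies in $[z_\alpha,x_1)$. The function $p_1$ is positive and log-concave by §2.3, so $p_1'(c)>0$.

For $d=2$, let $x_*$ attain the maximum defining $\lambda_2$, and put $\theta=x_*/z_\alpha$. Take $Y_1=\xi$ and $Y_2=(1-\varepsilon)\xi+\varepsilon\eta_2/\theta$. Then $p_1(x)=\varphi(x)\Phi(\theta x)$ for every $\varepsilon>0$, and
$$z_\alpha p_1'(z_\alpha)/p_1(z_\alpha)=\lambda_2-z_\alpha^2>0.$$
The critical value $c$ tends to $z_\alpha$ as $\varepsilon\downarrow0$, so $p_1'(c)>0$ for small $\varepsilon$. ∎

### B.2 Proof of Proposition 2

Suppose first that $a>0$. Let $v(y)=a$ for $y<0$ and $v(y)=A$ for $y\ge0$. Let $\Psi$ be the distribution function with density
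$$\Psi'(y)=\frac2{a+A}\,\varphi\{y/v(y)\}.$$
This two-piece normal law is a known self-similar solution of the heat equation with uncertain variance; see Peng and Zhou (2020). It is twice continuously differentiable with bounded first and second derivatives, and $\Psi''(y)=-y\Psi'(y)/v(y)^2$.

Set $s=1+\varepsilon-t$, $y=x/\sqrt s$ and $h(t,x)=\Psi(y)$. For every $i$,
$$\partial_th+\tfrac12\Delta_{ii}\partial_x^2h=\frac{y\Psi'(y)}{2s}\left\{1-\frac{\Delta_{ii}}{v(y)^2}\right\}\ge0,$$
because the last factor is nonpositive for $y<0$ and nonnegative for $y>0$. Lemma A gives
$$\mathbb E\Psi\big(M/\sqrt{1+\varepsilon}\big)\le\mathbb E\Psi\Big\{\max_i(Y_i-b_i)/\sqrt\varepsilon\Big\}.$$
This extends to singular covariances by adding a vanishing multiple of the identity to both. Letting $\varepsilon\downarrow0$ yields
$$\mathbb E\Psi(M)\le Q(\Sigma^Y,b).\tag{6}$$

*Part (a).* Apply (6) with $\Sigma^Y+\eta\mathbf 1\mathbf 1^T$ in place of $\Sigma^Y$. The variance gaps then lie in $[\eta,A^2+\eta]$. The left side of (6) is at least $\Psi(A)\mathbb P(M\ge A)$, and $\Psi(A)\to2\Phi(1)-1$ as $\eta\downarrow0$. Continuity of $Q$ gives the claim.

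*Part (b).* Since $v\ge a$, we have $\Psi(x)\ge\{2a/(a+A)\}\Phi(x/a)$. By (6) and the hypothesis, $\mathbb E\Phi(M/a)\le\bar\Phi(z)$.

As in Fogarty (2026), we remove this Gaussian smoothing with Ehrhard's inequality. The function $H(x)=\Phi^{-1}\{\mathbb P(M\le x)\}$ is finite and concave, so $H(x)\le H(0)+wx$ for some $w$ and all $x$. The union bound $\mathbb P(M>x)\le d\,\bar\Phi(x/\sigma)$ for $x>0$ implies $\liminf_{x\to\infty}H(x)/x\ge1/\sigma$. Hence $w\ge1/\sigma$.

For an independent standard normal $g$,
$$\bar\Phi(z)\ge\mathbb P(M>ag)=\mathbb E\bar\Phi\{H(ag)\}\ge\mathbb E\bar\Phi\{H(0)+wag\}=\bar\Phi\left\{\frac{H(0)}{\sqrt{1+w^2a^2}}\right\}.$$
Therefore $H(0)\ge z\sqrt{1+a^2/\sigma^2}$. Since $Q(\Sigma^X,b)=\bar\Phi\{H(0)\}$, the result follows from (3). ∎

### B.3 Proof of Proposition 1

Note that $z\ge2$ and $z^2\le m\le2z^2$. The correlation of $\zeta_\ell$ and $\zeta_{\ell+k}$ is $\rho_k=(1-k/m)_+$.

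*Pairwise dominance.* The variances are ordered because $\omega<1$. Let $s=s_\ell$ and $s'=s_{\ell+k}$ with $k\ge1$. Then
$$(s-s')^2=ss'(4^k-2+4^{-k})\ge2kss'.$$
Since $1-\rho_k\le k/m$,
$$\mathbb E(\omega s\zeta_\ell-\omega s'\zeta_{\ell+k})^2=\omega^2\{(s-s')^2+2ss'(1-\rho_k)\}\le\omega^2(1+1/m)(s-s')^2=(s-s')^2.$$
This proves (1) for Example 1. In Example 2, the $\eta_{\ell j}$ contribute equally to both covariance matrices, so (1) holds there too.

*The tail of $Y$.* In Example 1 it equals $\bar\Phi(z)=\alpha/3$. In Example 2, we have $t_\ell\ge c/2$, and hence $t_\ell s_\ell\ge4^\ell z$. Given $\xi=z-y$ with $y>0$, the probability of an exceedance at scale $\ell$ is at most
$$d_\ell\bar\Phi(t_\ell+s_\ell y)\le2e^{-t_\ell s_\ell y}\le2e^{-4^\ell zy},$$
by (3) and $d_\ell\bar\Phi(t_\ell)\le2$. Using $\varphi(z-y)\le\varphi(z)e^{zy}$ and integrating over $y$,
$$Q(\Sigma^Y,b)\le\bar\Phi(z)+\frac{2\varphi(z)}z\sum_{\ell\ge1}\frac1{4^\ell-1}\le\bar\Phi(z)+\frac89\cdot\frac{\varphi(z)}z\le3\bar\Phi(z)=\alpha.$$

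*The tail of $X$.* Put $v=z/\omega$ and $\beta=\bar\Phi(v)$. Since $z^2\le v^2\le z^2+1$, we have $v-z\le1/(2z)$. By (3), the integral of the normal hazard over $[z,v]$ is at most $1/2+3/(4z^2)<\log2$. Thus $\beta\ge\alpha/6$.

For $1\le k<m$, bounding a joint exceedance by the event $\zeta_\ell+\zeta_{\ell+k}\ge2v$ gives
$$\mathbb P(\zeta_\ell\ge v,\ \zeta_{\ell+k}\ge v)\le\bar\Phi\left(v\sqrt{\frac2{1+\rho_k}}\right)\le\beta e^{-v^2k/(4m)}\le\beta e^{-k/8}.$$
Take a block of $r\le m$ consecutive scales, and let $B$ count the scales in it with $\zeta_\ell\ge v$. Then
$$\mathbb EB=r\beta,\qquad\mathbb EB^2\le r\beta\Big(1+2\sum_{k\ge1}e^{-k/8}\Big)\le17r\beta.$$
By Cauchy–Schwarz, $\mathbb P(B>0)\ge r\beta/17$.

In Example 1, the event $B>0$ forces an exceedance. In Example 2, consider the first scale $\ell$ in the block with $\zeta_\ell\ge v$. An exceedance occurs if $\max_j\eta_{\ell j}\ge t_\ell$, which has conditional probability at least $1-e^{-1}>1/2$. In either example, the block contains an exceedance with probability at least $r\beta/34$.

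If $K\le m$, use one block of length $K$. Otherwise use all complete blocks of the form $\{2jm+1,\dots,(2j+1)m\}$, $j\ge0$. These blocks are independent and cover at least $K/3$ scales. Therefore
$$1-Q(\Sigma^X,b)\le e^{-K\beta/102}\le e^{-K\alpha/612}.$$

*The dimension.* We have $t_\ell\ge16$ and $t_\ell^2\le4c^2/3$. By (3), $d_\ell\le2/\bar\Phi(t_\ell)\le e^{t_\ell^2}$. Also $z^2\le2\log(3/\alpha)\le4\log(1/\alpha)$. It follows that
$$\log\sum_\ell d_\ell\le\log K+4c^2/3\le2c^2=32\cdot16^Kz^2\le128\cdot16^K\log(1/\alpha).\qquad∎$$

### B.4 Proof of Theorem 2

*Lower bound.* Repeating a coordinate changes neither pairwise dominance nor the tail probabilities, so any example of dimension at most $d$ may be used. Example 1 is admissible with
$$K_1=\min\{d,\ 1+\lfloor\log_4\kappa\rfloor\},$$
and $\min\{d,1+\log\kappa\}\le3K_1$.

Let $x=\log d/\log(1/\alpha)$. If $x\ge2048$, Example 2 is admissible with $K_2=\lfloor\log_{16}(x/128)\rfloor\ge1$, and $\log(1+x)\le12K_2$. If $x<2048$, set $K_2=0$ and note that $\log(1+x)\le8$. In both cases
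$$L(\alpha,d,\kappa)\le15\max(K_1,K_2).$$
Proposition 1 now gives the lower bound. When $\kappa=1$ we have $K_1=1$, and Example 1 can be rescaled to unit variance. This proves the claim about correlation matrices.

*Upper bound.* Take an admissible triple $(\Sigma^X,\Sigma^Y,b)$. Enlarging $b$ by a factor slightly above one makes $Q(\Sigma^Y,b)<\alpha$. We can then add a small multiple of the identity to both covariances. By continuity, it suffices to treat positive definite matrices.

Set
$$z=z_{2\alpha},\qquad u=\sqrt{2\log(d/\alpha)},\qquad\delta=\frac{\min_ib_i}{u^2},\qquad\sigma=\frac{\max_ib_i}{z},\qquad R=\frac{\kappa u^2}{z^2}\ge1,$$
and write $\tau_i^2=\Sigma^X_{ii}$. Since $\mathbb P(Y_i\ge b_i)\le\alpha<\bar\Phi(z)$, we have $\tau_i^2\le\Sigma^Y_{ii}\le\sigma^2$.

For an index set $J$, let $q(J)=\mathbb P(X_i\ge b_i\text{ for some }i\in J)$. Pairwise dominance and the bound $\alpha$ on the tail of $Y$ pass to subvectors. We partition the indices in three steps.

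*Step 1: small variances.* Let $J_*=\{i:\tau_i\le b_i/u\}$. The union bound gives
$$q(J_*)\le d\,\bar\Phi(u)\le\alpha/2.$$

*Step 2: small gaps.* Let $J_-=\{i\notin J_*:\Delta_{ii}\le\delta^2\}$, and suppose that it is nonempty. Put $M'=\max_{i\in J_-}(X_i-b_i)/\tau_i$. For $i\in J_-$, we have $b_i/\tau_i<u$ and $\tau_i/u\ge\delta$. Thus $M'\ge1/u$ implies $\max_{i\in J_-}(X_i-b_i)\ge\delta$. Lemma D and Proposition 2(a), with $A=\delta$, give
$$\frac{\bar\Phi(u+1/u)}{\bar\Phi(u)}\,q(J_-)\le\mathbb P(M'\ge1/u)\le\frac\alpha{0.68}.$$
By (3) and $u^2\ge2\log20$, the ratio on the left is at least $\exp(-1-2/u^2)>1/4$. Hence $q(J_-)\le6\alpha$.

*Step 3: the remaining gaps.* For $k\ge0$, let
$$J_k=\{i\notin J_*:\ 3^k\delta<\sqrt{\Delta_{ii}}\le3^{k+1}\delta\}.$$
Apply Proposition 2(b) with $a=3^k\delta$ and $A=3a$. Here $(a+A)/(2a)=2$ and $za/\sigma\ge3^k/R$, so
$$q(J_k)\le2\alpha\exp\{-(3^k/R)^2/2\}.$$
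At most $1+\log_3R$ values of $k$ satisfy $3^k<R$. The others contribute at most $2\alpha\sum_{j\ge0}e^{-9^j/2}<1.3\alpha$.

Summing over the partition gives
$$\sum_Jq(J)\le\alpha(10+2\log_3R).\tag{7}$$
The union bound now proves (5).

Every set in the partition has $2q(J)\le12\alpha\le0.6$, and $1-x\ge e^{-2x}$ on $[0,0.6]$. By Royen's inequality and the symmetry of $X$,
$$1-Q(\Sigma^X,b)\ge\mathbb P(|X_i|\le b_i\text{ for all }i)\ge\prod_J\{1-2q(J)\}\ge\exp\Big\{-4\sum_Jq(J)\Big\}.$$
The same argument for the partition into singletons gives the lower bound $e^{-4d\alpha}$. Together with (7),
$$-\log\{1-Q(\Sigma^X,b)\}\le4\alpha\min\{d,\ 10+2\log_3R\}.$$

Finally, $z_{2\alpha}^2/\log(1/\alpha)$ is positive and continuous on $(0,0.05]$ and tends to $2$ as $\alpha\downarrow0$. It is therefore bounded away from zero. Hence $R\le C\kappa\{1+\log d/\log(1/\alpha)\}$ for a universal $C$, which proves the upper bound in (4). ∎

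### B.5 Proof of Theorem 3

Suppose that (ii) holds, and set $v_i=\sqrt{\Delta_{ii}}$. The matrix $\Sigma'=\Sigma^X+vv^T$ has the same diagonal as $\Sigma^Y$, and $\Sigma'_{ij}\ge\Sigma^Y_{ij}$. Slepian's inequality gives $Q(\Sigma',b)\le Q(\Sigma^Y,b)<1/2$. Fogarty's inequality then gives $Q(\Sigma^X,b)\le Q(\Sigma',b)$.

For the converse, it suffices to find a violation on one or two coordinates, with $\Sigma^X$ positive definite there and $Q(\Sigma^Y,b)=\alpha/2$. Indeed, we may take the remaining coordinates of $Y$ to be independent with large variances, which makes the full matrix $\Sigma^Y-\Delta$ positive definite. Sending their thresholds to infinity then preserves the violation.

Put $z=z_{\alpha/2}$. If $\Delta_{11}<0$, take $\Sigma^Y_{11}=1$ and $b_1=z$.

Otherwise, after relabeling, assume that the diagonal is nonnegative and $\Delta_{12}>\sqrt{\Delta_{11}\Delta_{22}}$. There are $w_1,w_2>0$ with
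$$q=2w_1w_2\Delta_{12}-w_1^2\Delta_{11}-w_2^2\Delta_{22}>0.$$
Take $Y_i=\xi/(\varepsilon w_i)$ and $b_i=z/(\varepsilon w_i)$ for $i=1,2$, with $\xi$ standard normal. The covariance required of $(\varepsilon w_1X_1,\varepsilon w_2X_2)$ has entries $1-\varepsilon^2w_iw_j\Delta_{ij}$ and determinant $q\varepsilon^2+O(\varepsilon^4)$. It is positive definite for small $\varepsilon$. Its variances are $1+O(\varepsilon^2)$, and its correlation $\rho$ satisfies $\arccos\rho\sim\varepsilon\sqrt q$.

The derivative of a standard bivariate normal distribution function with respect to the correlation is its density. Hence
$$Q(\Sigma^X,b)=\bar\Phi(z)+\int_\rho^1\frac{e^{-z^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr+O(\varepsilon^2)\ge\frac\alpha2+\frac{e^{-z^2}}{2\pi}\arccos\rho+O(\varepsilon^2).$$
This exceeds $\alpha/2=Q(\Sigma^Y,b)$ for small $\varepsilon$. ∎

### B.6 Proof of Corollary 1

The reduction to a Gaussian probability follows Cohen and Fogarty (2022). The function $F_R(t)$ is jointly continuous in $R$ and $t$. By Condition 1 and the limits recalled in §4, the reference distribution of $G$ converges weakly in probability to the uniform distribution. The limit is continuous, so the distribution functions converge uniformly in probability. The randomization $p$-value is therefore $1-G+o_p(1)$.

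Put $\Sigma^X=DVD$ and $\Sigma^Y=D\bar VD$. The observed $G$ converges in distribution to $F_{\Sigma^Y}(\max_jX_j)$. Let $c>0$ solve $Q(\Sigma^Y,c\mathbf 1)=\alpha$. The function $F_{\Sigma^Y}$ is strictly increasing, and $\max_jX_j$ has no atom at $c$. Thus the rejection probability tends to $Q(\Sigma^X,c\mathbf 1)$. Theorems 1(a) and 2 give the asserted upper bounds.

Conversely, let $\Sigma^X\sqsubseteq\Sigma^Y$ be positive definite, with $\Sigma^Y$ a correlation matrix. Take $p=1/2$ and $\mathbf y_i(0)=0$. Let $\mathbf y_i(1)$ run through complete cycles of the $2d$ vectors $\pm\sqrt d\,(\Sigma^X)^{1/2}e_j$, and give any leftover units the value zero. Then $H_N$ and Assumption 1 hold, with $V=\Sigma^X$ and $\tilde V=2\Sigma^X$.

Define $\hat V=\Sigma^Y$ when $\hat\Sigma_0=0$, and let $\hat V$ be Neyman's estimator otherwise. Under labels $\mathbf Z$, it equals $\Sigma^Y$. Under labels $\mathbf W$, both sample covariances converge in probability to $\Sigma^X/2\ne0$, so $\hat V$ converges in probability to $\tilde V$. Condition 1 holds, and every such pair of matrices is realized.

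Theorem 1(b) now gives necessity in (a). For the lower bound in (b), take the unit-variance examples of §B.4 and replace each of the two matrices $\Sigma$ by $(1-\varepsilon)\Sigma+\varepsilon I$. This preserves pairwise dominance and makes both matrices positive definite. By the continuity and strict monotonicity noted in §2.1, the resulting critical values have limit superior at most the original threshold as $\varepsilon\downarrow0$. Continuity of $Q$ completes the proof. ∎

## References

Aronow, P. M., Green, D. P., and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics*, 42:850–871.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162:47–70.

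Cohen, P. L. and Fogarty, C. B. (2022). Gaussian prepivoting for finite population causal inference. *Journal of the Royal Statistical Society, Series B*, 84:295–320. arXiv:2002.06654.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association*, 112:1759–1769.

Peng, S. and Zhou, Q. (2020). A hypothesis-testing perspective on the G-normal distribution theory. *Statistics & Probability Letters*, 156:108623.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48:139–145.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41:463–501.

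Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proceedings of the American Mathematical Society*, 128:3043–3046.

Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *Journal of the American Statistical Association*, 116:1898–1913.
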